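# A Limiting Lagrangean on Symmetric Spaces, with Perturbations from a Single Flat

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeroslow closed the duality gap of a convex program in $R^n$ by perturbing the Lagrangean along one ray of linear functions. We ask how large a stock of perturbations must be kept, in advance, to serve every program.

Let $X$ be a simply connected, non-flat symmetric space of nonpositive curvature and rank $r$, with Busemann functions in place of linear ones. We prove that the $r$-parameter family belonging to any one prescribed maximal flat suffices. The programs have closed, geodesically convex data and any number of constraints. They must either have finite value, or be inconsistent with objective bounded below. For inconsistent programs the number $r$ is optimal. On positive definite $n\times n$ matrices, the perturbation is the logarithm of a monomial in a chain of principal minors.

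The proof rests on a separation theorem. The Busemann functions of one maximal flat measure the distance from a point of that flat to any convex set, up to an explicit additive constant. For matrices the constant is $O(n^{5/2}\log n)$.

**Key Words:**

1) Limiting Lagrangean
2) Geodesic convexity
3) Symmetric space
4) Busemann function
5) Separation theorem

---

Let $X$ be a simply connected symmetric space of nonpositive curvature, with base point $o$. Our subject is the program

$$\text{(CP)}\qquad \inf f_0(x)\quad\text{subject to}\quad f_h(x)\le 0\ \ (h\in H),\qquad x\in K .$$

Here $K\subseteq X$ is nonempty, closed and convex, and the index set $H$ is arbitrary. The functions $f_0,f_h:X\to(-\infty,+\infty]$ are lower semicontinuous and convex. Convexity always means convexity along geodesics. The value of (CP) is denoted $v(P)$.

For $X=R^n$, Jeroslow [14] showed that an arbitrarily small multiple of one affine function, together with a small change in the weight of $f_0$, removes the duality gap. The counterpart for inconsistent linear systems is Blair's ascent ray theorem [2]. The direction of the perturbation depends on the program. In Blair's theorem every direction is needed for some system, as the inequalities $wx\ge h$ ($h=1,2,\dots$) show.

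In a curved space most directions are never needed. For $w\in T_oX$, let $b_w$ be the Busemann function of the ray from $o$ in direction $w$, scaled by $|w|$. In $R^n$ this is the linear function $-wx$. Suppose that $X$ is not flat, and **fix a maximal flat $\exp\mathfrak a$ through $o$ before the program is given.** We show (Theorem 3) that if $v(P)$ is finite, there are $w\in\mathfrak a$ and $w_1\in R$ with the following property. For each $0<\theta\le1$, some finitely nonzero multipliers $\lambda_h\ge0$ satisfy

$$\text{(DE)}\qquad f_0(x)+\theta\,(b_w(x)+w_1)+\sum_{h\in H}\lambda_hf_h(x)\ \ge\ v(P)\qquad\text{for all }x\in K .$$

No Slater point is assumed. Ascent rays for inconsistent systems can also be taken in $\mathfrak a$.

Thus two directions serve all these programs on a hyperbolic space of any dimension. On positive definite matrices, $n$ parameters replace $n(n+1)/2$. No cone of smaller dimension than $\mathfrak a$ serves all inconsistent systems (Theorem 4). For any one of these programs, almost every Weyl chamber contains a suitable $w$ (Theorem 5).

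The method of [14] is to write the data as suprema of affine functions. That method is unavailable here, because a convex function on $X$ need not be a supremum of scaled and shifted Busemann functions (see [7]). We use a volume comparison instead. Suppose a convex set is far from $o$ but cannot be separated from $o$ using $\mathfrak a$. From it we construct a filling of a large sphere of the flat, which stays far from $o$ and has polynomial volume. Every such filling, however, has exponential volume. This gives the separation theorem, and Jeroslow's relative interior argument can then be applied inside one Weyl chamber.

Limiting Lagrangeans originate with Duffin [8]. For later treatments in linear spaces, see Borwein [3] and Goberna and Volle [10]. On curved spaces, the closest work is Hirai's [12]. He studies $\inf(f+b_w)$ as $w$ ranges over all of $T_oX$, and shows that it is concave on each Weyl chamber; we use the same observation. He also treats moment polytopes after a random change of flag, an antecedent of our Theorem 5 for the special case of Kempf–Ness functions. A related conjugate appears in [1]. Points at infinity are attached to unbounded convex functions in [13, 15], and to families of convex sets with empty intersection in [6]. Those points depend on the data and range over the whole boundary. We know of no earlier separation or duality theorem for general convex data that confines the direction to a prescribed flat.

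The exponential cost of fillings that avoid a ball is due to Brady and Farb [4] in special cases, and to Leuzinger [16] in general. Our Lemma 2 is a version with explicit constants, and we prove it in full.

## Section 1: An Intersection Theorem for the Horoballs of a Maximal Flat

Throughout, $X$ is not flat, although it may have a Euclidean factor. We scale the metric so that the sectional curvatures lie in $[-1,0]$. Let $G$ be the group generated by the transvections of $X$, and let $U$ be the compact stabilizer of $o$. Write $\exp=\exp_o$, and let $B_t$ and $S_t$ be the closed ball and the sphere of radius $t$ about $o$.

Fix a maximal flat $F=\exp\mathfrak a$, where $\mathfrak a\subseteq T_oX$. Its dimension $r$ is the rank of $X$. The roots $\alpha$ are linear forms on $\mathfrak a$, and our scaling gives $|\alpha|\le1$. Their kernels cut $\mathfrak a$ into closed Weyl chambers. Each chamber is the product of the Euclidean part $\mathfrak a_0$ with a simplicial cone whose edges make angles of at most $\pi/2$.

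Fix one chamber $\mathfrak a_+$, and put

$$\delta=\max_{\zeta\in\mathfrak a_+,\ |\zeta|=1}\ \min_{\alpha>0}\ \alpha(\zeta)\in(0,1],\qquad\qquad \kappa=\frac{24\,r}{\delta}\,\log\frac{15\,r}{\delta}. \tag{1}$$

From now on $\zeta$ denotes a maximizer in (1). It is orthogonal to $\mathfrak a_0$.

We set $b_0=0$, and for $w\neq0$,

$$b_w(x)=|w|\,\lim_{s\to\infty}\big[d(x,\exp(sw/|w|))-s\big].$$

The following facts are standard; see [5, Chapters II.8–II.10], [9], [11] and [15].

**(F1)** The function $b_w$ is convex and $C^1$, with $b_w(o)=0$ and $|\nabla b_w|=|w|$. Its values depend continuously on $w$.

**(F2)** *(Iwasawa coordinates.)* Given a chamber $\mathfrak c\subseteq\mathfrak a$ and a point $x$, there is an isometric embedding $\iota:\mathfrak a\to X$ whose image contains $x$, such that
$$b_w(\iota(y))=\langle w,y\rangle\qquad\text{for all }w\in\mathfrak c,\ y\in\mathfrak a .$$
In particular, $b_w(x)$ is linear in $w\in\mathfrak c$.

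**(F3)** *(Polar coordinates.)* Each vector of $T_oX$ has the form $kz$, with $k\in U$ and a unique $z\in\mathfrak a_+$, called its *type*. The type is a $1$-Lipschitz function of the vector. Where $z$ is interior to $\mathfrak a_+$, both $z$ and $k\zeta$ are smooth functions of $x=\exp(kz)$. On this set there are nonnegative quadratic forms $q_\alpha$ with
$$ds^2=|dz|^2+\sum_{\alpha>0}\sinh^2(\alpha(z))\,q_\alpha,\qquad |d(k\zeta)|^2=\sum_{\alpha>0}\alpha(\zeta)^2q_\alpha .$$

**(F4)** Let the rays of unit vectors $\eta,\eta'\in T_oX$ have Tits angle $\phi$. Then $b_\eta$ has asymptotic slope $-\cos\phi$ along the ray of $\eta'$. If $\phi=\pi$, then $\eta'$ has the type of $-\eta$. For $\eta,\eta'\in\mathfrak a$, the Tits angle is the Euclidean angle.

Divide $\mathfrak a_0$ into orthants. This divides the chambers into pointed simplicial cones, which we call *cells*. The unit vectors on the edges of a cell are its *generators*. A *face* is a subset, possibly empty, of the generators of a cell.

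Consider the open balls of radius $\delta$ in $\mathfrak a_0^\perp$ about the Weyl images of $\zeta$. They lie in distinct open chambers, and inside the ball of radius $2$. So the images of $\zeta$ are at least $2\delta$ apart. Comparing volumes, and allowing for the orthants, the number $M$ of cells satisfies

$$M\le(2/\delta)^r. \tag{2}$$

For a face $\tau$, define the closed convex set

$$Q_\tau=\{x\in X\mid b_\xi(x)\le0\ \text{ for all }\xi\in\tau\}.$$

For a cell $\sigma$, define $Q_\sigma$ in the same way, using all its generators.

**Theorem 1:** *If a closed convex set $C\subseteq X$ meets $Q_\sigma$ for every cell $\sigma$, then $d(o,C)<\kappa$.*

We prove two lemmas first. Write each $z\in\mathfrak a$ as $\sum_\xi c_\xi(z)\,\xi$, with nonnegative coefficients supported on the generators of a cell containing $z$. The functions $c_\xi$ are well defined and continuous. The set

$$\Delta=\{z\in\mathfrak a\mid \max\nolimits_\xi c_\xi(z)\le2\}$$

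is a star-shaped topological ball. In the coordinates $c_\xi$ it is a union of $M$ cubes $[0,2]^r$.

**Lemma 1:** *Let $C$ be as in Theorem 1, with $d(o,C)=3t>0$. There is a continuous map $p:\Delta\to S_t$ with these properties:*

*(i) For $z,z'\in\Delta$ in the same cell,*
$$d(p(z),p(z'))\le12\,t\sqrt{r+1}\ \sum_\xi|c_\xi(z)-c_\xi(z')| .$$

*(ii) The map $p$ sends $\partial\Delta$ into $S_t\cap F$. As a map between these sets, it is homotopic to $z\mapsto\exp(tz/|z|)$.*

**Proof:** For each face $\tau$, the set $C_\tau=C\cap Q_\tau$ is nonempty, closed and convex. The function $g_\tau=d(\cdot,C_\tau)$ is convex. On $B_t$ it is $C^1$ and at least $2t$.

For $z\in\Delta$ and $0\le s\le1$, put

$$\tau(s)=\{\xi\mid c_\xi(z)>s\},\qquad w=\sum_\xi(c_\xi(z)-1)_+\,\xi,\qquad \gamma=2-\max_\xi c_\xi(z).$$

Define the convex function

$$\varphi_z=b_w+\gamma\int_0^1g_{\tau(s)}\,ds. \tag{3}$$

We shall take $p(z)$ to be its minimizer on $B_t$.

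The integral in (3) is a convex combination $\sum\mu_\tau g_\tau$ over a chain of at most $r+1$ faces. Every generator that occurs in $w$ lies in all these faces. By (F2), therefore, $b_w\le0$ on each $C_\tau$ of the chain. The generators of a cell have nonnegative inner products, so $|w|\ge(\max c_\xi-1)_+$. Hence $|w|+\gamma\ge1$.

We first bound the gradient of $\varphi_z$ from below. Fix $x\in B_t$, and put $u_\tau=\nabla g_\tau(x)$, a unit vector. The point of $C_\tau$ nearest to $x$ is $\exp_x(-g_\tau(x)u_\tau)$. So for any convex $C^1$ function $f$ that is nonpositive on $C_\tau$, the gradient inequality gives

$$\langle\nabla f(x),u_\tau\rangle\ge f(x)/g_\tau(x). \tag{4}$$

Only differentiability at $x$ is used here. If $\tau'\subseteq\tau$, we may thus take $f=g_{\tau'}$. With all functions evaluated at $x$, this yields

$$\langle u_{\tau'},u_\tau\rangle\ge\frac{g_{\tau'}}{g_\tau}\ge\frac{4t^2}{g_\tau g_{\tau'}}>0 .$$

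Consequently the vector $V=\sum\mu_\tau u_\tau$ satisfies both

$$|V|^2\ge\sum\mu_\tau^2\ge\frac1{r+1}\qquad\text{and}\qquad|V|\ge2t\sum\frac{\mu_\tau}{g_\tau}.$$

Now take $f=b_w$ in (4). Since $b_w(x)\ge-t|w|$,

$$\langle\nabla b_w(x),V\rangle\ge-t|w|\sum\frac{\mu_\tau}{g_\tau}\ge-\tfrac12|w|\,|V| .$$

It follows that

$$|\nabla\varphi_z(x)|^2\ge|w|^2-\gamma|w||V|+\gamma^2|V|^2\ge\frac{|w|^2+\gamma^2|V|^2}{2}\ge\frac1{4(r+1)}. \tag{5}$$

By (5), a minimizer $x$ of $\varphi_z$ on $B_t$ lies on $S_t$, and

$$\nabla\varphi_z(x)=\nu\exp_x^{-1}(o),\qquad \nu\ge\nu_0=\frac1{2t\sqrt{r+1}} .$$

For $x'\in B_t$, the law of cosines in nonpositive curvature gives

$$t^2\ge d(o,x')^2\ge t^2+d(x,x')^2-2\langle\exp_x^{-1}o,\ \exp_x^{-1}x'\rangle .$$

Combining this with the gradient inequality, we get

$$\varphi_z(x')\ge\varphi_z(x)+\tfrac12\nu_0\,d(x,x')^2. \tag{6}$$

So the minimizer is unique, and $p(z)$ is well defined.

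Let $z,z'$ lie in one cell, and put $\varepsilon=\sum|c_\xi(z)-c_\xi(z')|$. Compare the terms of (3) for $z$ and for $z'$. By (F2), the Busemann terms differ by an $\varepsilon$-Lipschitz function. The two values of $\gamma$ lie in $[0,2]$ and differ by at most $\varepsilon$. The faces $\tau(s)$ differ on a set of $s$ of measure at most $\varepsilon$, so the integrals differ by a $2\varepsilon$-Lipschitz function. Hence $\varphi_z-\varphi_{z'}$ is $6\varepsilon$-Lipschitz. Adding (6) for $z$ and for $z'$ gives

$$\nu_0\,d(p(z),p(z'))^2\le6\varepsilon\,d(p(z),p(z')).$$

This proves (i), and with it the continuity of $p$.

On $\partial\Delta$ we have $\gamma=0$ and $w\ne0$, so $p(z)=\exp(tw/|w|)$. The vectors $z$ and $w$ lie in one pointed cone, so the segment between them avoids $0$. These segments give the homotopy in (ii).

Q.E.D.

**Lemma 2:** *If a continuous map $p:\Delta\to S_t$ has properties (i) and (ii), then $y=\delta t/2$ satisfies*

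$$\frac{\sinh y}{y}\le\Big(\frac{102\,r}{\delta^2}\Big)^r. \tag{7}$$

**Proof:** Write $x\in S_t$ as $\exp(t\,k\eta)$, with $k\in U$ and $\eta$ a unit vector of $\mathfrak a_+$. Let $u(x)$ be the orthogonal projection of $\eta$ on $\zeta^\perp\cap\mathfrak a\cong R^{r-1}$. Put

$$Z=\{x\in S_t\mid |u(x)|\le\delta/3\}.$$

For $x\in Z$, the vector $\eta$ is within $\sqrt2\,\delta/3<\delta/2$ of $\zeta$ or of $-\zeta$. The second case would make the positive roots negative at $\eta$, so the first holds. Therefore

$$\alpha(\eta)\ge\alpha(\zeta)-\delta/2\ge\alpha(\zeta)/2\qquad\text{for all }\alpha>0 .$$

By (F3), the function $\psi(x)=|k\zeta-\zeta|$ is well defined and continuous on $Z$. Extend it continuously to $S_t$, and put

$$\ell=\frac{\sinh y}{\delta t},\qquad \Psi=(u,\ \ell\psi):S_t\to R^r,\qquad \Omega=\{|u|<\delta/3\}\times(0,\,2\delta\ell).$$

The map $\Psi$ is smooth on $\Psi^{-1}(\Omega)$. Since $\alpha(\zeta)\ge\delta$ and $\sinh$ is convex on $[0,\infty)$, we have there

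$$\sinh(t\alpha(\eta))\ge\sinh(t\alpha(\zeta)/2)\ge\frac{\alpha(\zeta)}\delta\sinh y=t\ell\,\alpha(\zeta).$$

So (F3) gives

$$ds^2\ge t^2\big(|d\eta|^2+\ell^2|d(k\zeta)|^2\big)\ge t^2|d\Psi|^2\qquad\text{on }\Psi^{-1}(\Omega). \tag{8}$$

We claim that $\Psi(p(\Delta))$ contains $\Omega$. Let $q=(u_0,s_0)\in\Omega$. On the sphere $S_t\cap F$, the equation $u=u_0$ has exactly one solution in each chamber. Near the solution in $\mathfrak a_+$, the function $\psi$ vanishes and $u$ is a local homeomorphism. At the other solutions $k\zeta$ is a different Weyl image of $\zeta$, so $\ell\psi\ge2\delta\ell>s_0$.

Hence $(\Psi-q)/|\Psi-q|$ is defined on all of $S_t\cap F$. It takes the value $(0,-1)$ exactly once, and is a local homeomorphism at that point. It therefore has degree $\pm1$; for $r=1$, it is a bijection of two-point sets. By (ii), its composition with $p|_{\partial\Delta}$ does not extend over $\Delta$. So $\Psi\circ p$ takes the value $q$, which proves the claim.

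On each cube of $\Delta$, the map $\Psi\circ p$ is locally Lipschitz on the preimage of $\Omega$. By (i) and (8), its partial derivatives there have length at most $12\sqrt{r+1}$. The area formula and Hadamard's inequality give

$$\operatorname{vol}\Omega\le M\,\big(24\sqrt{r+1}\big)^r .$$

The ball $\{|u|<\delta/3\}$ contains a cube of side $2\delta/(3\sqrt r)$, and $2\delta\ell=\delta\,(\sinh y)/y$. Thus

$$\operatorname{vol}\Omega\ge\Big(\frac{2\delta}{3\sqrt r}\Big)^r\,\frac{\sinh y}y .$$

Now (7) follows from (2), since $72\sqrt{r(r+1)}\le102\,r$.

Q.E.D.

**Proof of Theorem 1:** We may assume $d(o,C)=3t>0$. We have $(\sinh y)/y\ge\cosh(y/2)\ge\frac12e^{y/2}$. So Lemmas 1 and 2 give

$$\delta t/4\le r\log(204\,r/\delta^2)<2r\log(15\,r/\delta).$$

This says that $3t<\kappa$.

Q.E.D.

## Section 2: A Separation Theorem with $r$ Dual Variables

Theorem 1 selects a cell. Once the cell is known, ordinary separation in $\mathfrak a\times R$ finds a vector in it.

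**Theorem 2:** *Let $f:X\to(-\infty,+\infty]$ be convex and somewhere finite. Let $\rho\ge0$ and $m\in R$, and suppose that $f(x)\ge m$ whenever $d(o,x)<\rho+\kappa$.*

*Then there are $w\in\mathfrak a$ and $\beta\ge0$, not both zero, with*

$$\beta f(x)+b_w(x)\ge\beta m+\rho|w|\qquad\text{whenever }f(x)<+\infty. \tag{9}$$

*If $f$ is finite at some point $x$ with $d(o,x)<\rho$, we may take $\beta=1$.*

**Proof:** Let $D=\{x\mid f(x)<m\}$. If $D$ is empty, take $w=0$ and $\beta=1$. Otherwise $C=\{x\mid d(x,D)\le\rho\}$ is closed and convex, and $d(o,C)\ge\kappa$. By Theorem 1, some cell $\sigma$ has $C\cap Q_\sigma=\emptyset$.

Let $E$ be the set of all $(z,s)\in\mathfrak a\times R$ for which some $x\in X$ satisfies

$$f(x)\le s,\qquad b_\xi(x)\le\langle\xi,z\rangle\ \text{ for every generator }\xi\text{ of }\sigma. \tag{10}$$

This set is nonempty. It is convex because $f$ and the $b_\xi$ are convex.

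Suppose that (10) held with $|z|\le\rho$ and $s<m$. Write $x=\iota(y)$ as in (F2), using the chamber that contains $\sigma$. The point $\iota(y-z)$ would lie in $Q_\sigma$ and within $\rho$ of $x\in D$. This is impossible, so $E$ is disjoint from $\{|z|\le\rho\}\times(-\infty,m)$.

Separating these two convex sets gives $(w,\beta)\neq0$, with $\beta\ge0$ and

$$\langle w,z\rangle+\beta s\ge\rho|w|+\beta m\qquad\text{for all }(z,s)\in E .$$

The set $E$ is stable under adding to $z$ any vector of the dual cone of $\sigma$. Hence $w\in\sigma$. If $x=\iota(y)$ and $f(x)$ is finite, then $(y,f(x))\in E$ and $\langle w,y\rangle=b_w(x)$. This proves (9).

Finally, if $\beta=0$, then (9) and the bound $b_w(x)\le|w|\,d(o,x)$ force $d(o,x)\ge\rho$ wherever $f$ is finite. Under the last hypothesis, therefore, $\beta>0$, and we divide by it.

Q.E.D.

**Corollary 1:**

*(a) Let $C$ be a nonempty convex set with $d(o,C)\ge\kappa$. Then some unit vector $w\in\mathfrak a$ satisfies*
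$$d(o,C)-\kappa\ \le\ \inf_Cb_w\ \le\ d(o,C).$$

*(b) Let $f:X\to(-\infty,+\infty]$ be lower semicontinuous and convex, and finite at some interior point of $B_\rho$. Then*
$$\min_{B_{\rho+\kappa}}f\ \le\ \sup_{w\in\mathfrak a}\Big\{\inf_X\,(f+b_w)-\rho|w|\Big\}\ \le\ \min_{B_\rho}f .$$

**Proof:** Both upper bounds follow from $b_w(x)\le|w|\,d(o,x)$.

For the lower bound in (a), let $f$ be $0$ on $C$ and $+\infty$ elsewhere. Apply Theorem 2 with $m=1$ and $\rho=d(o,C)-\kappa$. It gives $b_w\ge\beta+\rho|w|$ on $C$. If $w$ were zero, $\beta$ would be zero too. So $w\ne0$, and we normalize it.

For the lower bound in (b), apply Theorem 2 with $m=\min_{B_{\rho+\kappa}}f$.

Q.E.D.

## Section 3: The Main Result

Let $\Lambda$ be the set of nonnegative, finitely nonzero families $(\lambda_h\mid h\in H)$. For $\lambda\in\Lambda$, put

$$L_\lambda=f_0+\sum_h\lambda_hf_h\ \text{ on }K,\qquad L_\lambda=+\infty\ \text{ off }K .$$

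Terms with $\lambda_h=0$ are omitted, here and in (DE). We first record that there is no duality gap on a ball.

**Lemma 3:** *For any real $m<v(P)$ and any $\rho>0$, there are $\lambda\in\Lambda$ and a convex function $f:X\to R$ such that $f\le L_\lambda$ on $X$ and $f\ge m$ on $B_\rho$.*

**Proof:** By compactness, there is a finite set $J\subseteq H$ such that no $x\in B_\rho\cap K$ has $f_0(x)\le m$ and $f_h(x)\le0$ for all $h\in J$. Consider

$$E=\{y\in R^{\{0\}\cup J}\mid\text{some }x\in B_\rho\cap K\text{ has }f_h(x)\le y_h\text{ for all }h\in\{0\}\cup J\}.$$

This set is closed and convex, its coordinates are bounded below, and it omits $(m,0)$. Strict separation gives a nonnegative vector $\lambda$ with $\inf_E\langle\lambda,y\rangle>\lambda_0m$. (If $E$ is empty, any $\lambda\ge0$ will do.) The inequality survives a small increase in every coordinate of $\lambda$. We may therefore assume that all coordinates are positive and that $\lambda_0=1$. Then $L_\lambda>m$ on $B_\rho$.

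If $L_\lambda\equiv+\infty$, take $f=m$. Otherwise $L_\lambda$ is bounded below on a unit ball about a point where it is finite. By convexity, it then decreases at most linearly with distance. For large $j$, the functions

$$f^{(j)}(x)=\inf_{x'}\{L_\lambda(x')+j\,d(x,x')\}$$

are therefore finite and continuous. They are convex, since $d$ is jointly convex, and they increase pointwise to $L_\lambda$. By compactness, one of them exceeds $m$ on $B_\rho$.

Q.E.D.

**Theorem 3:** *Let $\exp\mathfrak a$ be any maximal flat through $o$, and let (CP) have closed convex data, as in the introduction.*

*(a) If $v(P)$ is finite, there are $w\in\mathfrak a$ and $w_1\in R$ with this property: for every $0<\theta\le1$, some $\lambda\in\Lambda$ satisfies (DE).*

*(b) If $v(P)=+\infty$ and $f_0$ is bounded below on $K$, there is $w\in\mathfrak a$ with this property: for every $0<\theta\le1$ and every real $N$, some $\lambda\in\Lambda$ satisfies $L_\lambda+\theta b_w\ge N$ on $K$.*

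*In both cases,*

$$\lim_{\theta\searrow0}\ \sup_{\lambda\in\Lambda}\ \inf_{x\in K}\Big\{f_0(x)+\theta b_w(x)+\sum_{h\in H}\lambda_hf_h(x)\Big\}=v(P). \tag{11}$$

**Proof:** For each chamber $\mathfrak c\subseteq\mathfrak a$, put

$$\Gamma_{\mathfrak c}=\{(w,s)\in\mathfrak c\times R\mid L_\lambda+b_w\ge s\text{ on }X\text{ for some }\lambda\in\Lambda\}.$$

By (F2), this set is convex. It is also stable under lowering $s$.

(a) For $j=1,2,\dots$, apply Lemma 3 with $m=v(P)-1/j$ and radius $j+\kappa$. Then apply Theorem 2 with $\rho=j$. We obtain $\lambda^j\in\Lambda$ and $w^j\in\mathfrak a$ with

$$L_{\lambda^j}+b_{w^j}\ge v(P)-1/j+j\,|w^j|\qquad\text{on }X. \tag{12}$$

Let $x^0$ be feasible, with $f_0(x^0)$ finite. At $x^0$, the left side of (12) is at most $f_0(x^0)+|w^j|\,d(o,x^0)$. Hence $w^j\to0$.

There are only finitely many chambers in $\mathfrak a$, so one chamber $\mathfrak c$ contains $w^j$ for infinitely many $j$. Then $(0,v(P))$ lies in the closure of $\Gamma_{\mathfrak c}$.

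We now argue as in [14]. Choose $(w,s)$ in the relative interior of $\Gamma_{\mathfrak c}$. A segment from a relative interior point of a convex set to a point of its closure lies in the set, except possibly for that endpoint [17, Theorem 6.1]. Thus

$$\big(\theta w,\ \theta s+(1-\theta)v(P)\big)\in\Gamma_{\mathfrak c}\qquad\text{for }0<\theta\le1 .$$

This is (DE), with $w_1=v(P)-s$.

(b) Use Lemma 3 and Theorem 2 in the same way, now with $m=\rho=j^2$. For one chamber $\mathfrak c$ and infinitely many $j$, we get

$$\big(w^j,\ j^2(1+|w^j|)\big)\in\Gamma_{\mathfrak c}.$$

Also $(0,s_0)\in\Gamma_{\mathfrak c}$, where $s_0$ is a lower bound for $f_0$ on $K$. Form the convex combination of these two points that gives weight $1/(j(1+|w^j|))$ to the first. Its vector part has length at most $1/j$, and its scalar part is at least $j-|s_0|$. So $(0,N)$ lies in the closure of $\Gamma_{\mathfrak c}$ for every $N$.

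Let $(2w,s)$ be a relative interior point of $\Gamma_{\mathfrak c}$. Then

$$\big(\theta w,\ \tfrac\theta2s+(1-\tfrac\theta2)N\big)\in\Gamma_{\mathfrak c}\qquad\text{for all }0<\theta\le1\text{ and all }N .$$

This proves (b), and also (11) in this case.

In case (a), (DE) shows that the lower limit in (11) is at least $v(P)$. For any feasible $x$, the supremum in (11) is at most $f_0(x)+\theta b_w(x)$. So the upper limit is at most $v(P)$.

Q.E.D.

We spell out the case of the positive definite real $n\times n$ matrices, $n\ge2$, with metric $\operatorname{tr}\big((x^{-1}dx)^2\big)$. Take $o=I$, and let $\mathfrak a$ be the diagonal matrices. The roots are $(z_i-z_j)/2$. Hence

$$r=n,\qquad\delta=\sqrt{3/(n^3-n)},\qquad\kappa=O(n^{5/2}\log n).$$

The chambers correspond to the chains $T_1\subset\dots\subset T_n=\{1,\dots,n\}$ with $|T_j|=j$. Let $x[T]$ denote the principal submatrix indexed by $T$. The functions $b_w$ of the chamber are exactly

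$$\sum_{j=1}^ns_j\log\det x[T_j],\qquad s_1,\dots,s_{n-1}\ge0,\quad s_n\in R \tag{13}$$

(see [5, Chapter II.10] and [12]).

**Corollary 2:** *For a program (CP) on positive definite matrices that satisfies the hypothesis of Theorem 3(a) or 3(b), the corresponding conclusion holds with $b_w$ of the form (13), for some chain of index sets.*

**Proof:** Apply Theorem 3 to the diagonal flat.

Q.E.D.

## Section 4: Relationship to Other Choices of the Perturbation

We now ask whether a smaller family than $\mathfrak a$ could serve, how common the suitable directions are, and how large $\kappa$ must be.

**Theorem 4:** *Let $\mathcal W\subseteq T_oX$ be closed under multiplication by nonnegative scalars. Suppose that, for every inconsistent program with $f_0=0$, the conclusion of Theorem 3(b) holds with some $w\in\mathcal W$.*

*Then every vector of $\mathfrak a_+$ is the type of a vector of $\mathcal W$, and $\mathcal W$ has Hausdorff dimension at least $r$. If $\mathcal W\subseteq\mathfrak a$, then $\mathcal W=\mathfrak a$.*

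**Proof:** For a unit vector $\eta\in\mathfrak a$, take $K=X$ and the inconsistent constraints

$$b_\eta(x)+h\le0,\qquad h=1,2,\dots$$

Let $w\in\mathcal W$ serve for this system. Every finite subsystem is consistent, so $w\ne0$. Moreover, $b_w+c\,b_\eta$ is bounded below for some $c\ge0$.

Let $\phi$ be the Tits angle between $w$ and $\eta$. The asymptotic slopes of $b_w+c\,b_\eta$ along the two rays are nonnegative. By (F4),

$$-|w|-c\cos\phi\ge0,\qquad-|w|\cos\phi-c\ge0 .$$

Adding gives $(|w|+c)(1+\cos\phi)\le0$, so $\phi=\pi$. Thus $w/|w|$ has the type of $-\eta$, and it equals $-\eta$ if $w\in\mathfrak a$.

Since $\eta$ was arbitrary, the type map sends $\mathcal W$ onto $\mathfrak a_+$. This map is Lipschitz, so it does not increase Hausdorff dimension.

Q.E.D.

Theorem 4 uses inconsistent programs. We do not claim that $r$ parameters are necessary if only programs of finite value are admitted.

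**Theorem 5:** *Fix a program that satisfies the hypothesis of Theorem 3(a) or 3(b). For Haar-almost every $k\in U$, the corresponding conclusion holds with some $w$ in the single chamber $k\mathfrak a_+$.*

**Proof:** By Lindelöf's theorem, countably many of the constraints already define the feasible set. So we may assume that $H$ is countable.

The chambers at infinity form a compact homogeneous $G$-space on which $U$ acts transitively. Let $\mu$ be its $U$-invariant probability measure, and let $c_+$ correspond to $\mathfrak a_+$. Call a chamber *good* if the conclusion holds with one of its Busemann functions. This does not depend on the base point, since a change of base point only adds constants to these functions.

We check that the good chambers form a Borel set. Put $m_j=v(P)-1/j$ in case (a), and $m_j=j$ in case (b). By the relative interior argument in the proof of Theorem 3, $kc_+$ is good exactly when, for every $j$,

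$$L_\lambda+b_{kz}\ge m_j\ \text{ on }X\qquad\text{for some }\lambda\in\Lambda\text{ and }z\in\mathfrak a_+\text{ with }|z|\le1/j .$$

Fix $j$ and the support of $\lambda$, and confine the nonzero entries of $\lambda$ to an interval $[1/i,i]$. The triples $(k,z,\lambda)$ that satisfy the condition then form a compact set. So for each $j$ the admissible $k$ form a countable union of compact sets, as required.

Let $E$ be the set of chambers that are not good, and let $c_1,\dots,c_N$ be the chambers of $F$. For $g\in G$ and $k\in U$, apply Theorem 3 to the flat $gkF$. It shows that at least one $gkc_i$ is good. Averaging over $k$ gives

$$\mu(g^{-1}E)\le1-1/N\qquad\text{for every }g\in G. \tag{14}$$

The remaining step is a standard argument from the boundary theory of harmonic functions. Let $g_s$ be the transvection by $s\zeta$. For $c$ in the open Bruhat cell, which has full measure, $g_sc\to c_+$ as $s\to\infty$. For such $c$ we can write $g_sc=k_sc_+$ with $k_s\to1$ in $U$. Translation is continuous in $L^1(U)$, so

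$$\int_U\big|1_E(kg_sc)-1_E(kc_+)\big|\,dk\longrightarrow0 .$$

Integrate over $c$ and use dominated convergence. The functions $k\mapsto\mu((kg_s)^{-1}E)$ then converge in $L^1(U)$ to $k\mapsto1_E(kc_+)$. By (14), the limit is at most $1-1/N$ almost everywhere. Being an indicator function, it vanishes almost everywhere.

Q.E.D.

For matrices, Theorem 5 says that after a uniformly random orthogonal change of basis, the *leading* principal minors suffice in (13), with probability one.

The constant in Theorem 1 must grow with the rank. Consider

$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad A'=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

These matrices do not commute, so the geodesic segment between them misses $I$. Let $d_0>0$ be its distance from $I$. Let $C$ consist of the block diagonal matrices with $\lfloor n/2\rfloor$ blocks on this segment, followed by an entry $1$ if $n$ is odd. Then $C$ is closed and convex, and $d(I,C)=d_0\sqrt{\lfloor n/2\rfloor}$.

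Given a chain $(T_j)$, choose $A$ or $A'$ in each block so that the index entering the chain first has diagonal entry $1$. All the minors in (13) then equal $1$. Hence $C$ meets every $Q_\sigma$.

For $n\times n$ matrices, the best constant in Theorem 1 therefore lies between orders $n^{1/2}$ and $n^{5/2}\log n$. We have not determined its exact order.
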